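\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}

\title{The exact corruption threshold of ShapeFit in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $t_1,\dots,t_n\in\R^d$ be i.i.d.\ standard Gaussian points whose pairwise directions are observed along an Erd\H{o}s--R\'enyi graph $G(n,p)$, and let an adversary alter up to $k$ observations at each point. Hand, Lee and Voroninski proved that their convex program ShapeFit recovers the points exactly for $k$ of order $p^4n$ in high dimensions, and of order $p^5n/\log^3n$ in $\R^3$. We determine the largest admissible $k$ up to a factor $1+o(1)$, for every $d\ge2$ and all $p\gg\log n/n$. In $\R^3$ it is $np\sqrt{\pi/(8\log n)}$. When $n\le(e/2)^{d/2}$ it is $np/4$, which no estimator can exceed, and the base $e/2$ is best possible. Both statements are cases of one formula for the threshold. The formula also holds on every fixed graph with nearly equal degrees $D\gg\log n$ and nontrivial eigenvalues $o(D)$.
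\end{abstract}

\section{Introduction}

Let $T=(t_1,\dots,t_n)$ consist of distinct points of $\R^d$, where $n,d\ge2$, and let $G=([n],E)$ be a graph. Each edge $ij$ carries a unit vector $v_{ij}=-v_{ji}$. The edges are divided, in a way unknown to us, into good edges $E_g$ and bad edges $E_b$, and
\begin{equation}\label{model}
v_{ij}=u_{ij}:=\frac{t_i-t_j}{\|t_i-t_j\|}\quad\text{for }ij\in E_g,\qquad v_{ij}\text{ is arbitrary for }ij\in E_b .
\end{equation}
The location recovery problem asks for $T$, up to translation and positive scaling, from these vectors.

For $d=3$ this is the step of Structure from Motion in which cameras of known orientation are placed in space, and the bad edges model wrongly matched images; see the survey \cite{survey}. Robust methods include outlier filters \cite{WS,SL} and two convex programs: least unsquared deviations (LUD), due to \"Ozye\c{s}il and Singer \cite{OS}, and ShapeFit, due to Hand, Lee and Voroninski \cite{HLV}. A fast solver for ShapeFit is given in \cite{kick}, and a bipartite version is analyzed in \cite{HLV2}.

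The first guarantees under adversarial corruption were proved in \cite{HLV}, for Gaussian locations and $G\sim G(n,p)$. If $n\le e^{cd}$ for a small constant $c$ and $p=\Omega(n^{-1/4})$, then ShapeFit tolerates order $p^4n$ bad edges at each vertex. If $d=3$ and $p=\Omega(n^{-1/5}\log^{3/5}n)$, it tolerates order $p^5n/\log^3n$. Lerman, Shi and Zhang \cite{LSZ} showed that LUD in $\R^3$ tolerates order $p^{7/3}n/\log^{9/2}n$ when $p=\Omega(n^{-1/3}\log^{1/3}n)$. The strongest rate we know of in the literature is due to Li, Shi and Lerman \cite{LSL}. Their filter separates good from bad edges at bad degree of order $pn/\sqrt{\log n}$, when $p=\Omega(n^{-1/2}\log^{1/2}n)$ and edges are corrupted independently. These arguments need many triangles through each edge, and so they stop near $p=n^{-1/2}$. They also give only sufficient conditions.

In this paper we find the point at which ShapeFit passes from success to failure, including its leading constant, in every dimension. The analysis needs only logarithmic degrees and uses no triangles of $G$. It shows that ShapeFit, with no modification, is asymptotically as robust as any estimator once $d\ge6.52\log n$.

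\subsection{Problem formulation}

For $Y=(y_1,\dots,y_n)\in(\R^d)^n$ put
\[
R(Y)=\sum_{ij\in E}\|P_{v_{ij}^\perp}(y_i-y_j)\|,\qquad L(Y)=\sum_{ij\in E}\ip{y_i-y_j}{v_{ij}},
\]
where $P_{v^\perp}$ is the orthogonal projection onto $v^\perp$. ShapeFit \cite{HLV} is the program
\begin{equation}\label{shapefit}
\min_Y R(Y)\quad\text{subject to}\quad L(Y)=1,\quad \sum_i y_i=0 .
\end{equation}
We call it \emph{exact} if its only minimizer is a positive multiple of $(t_i-\bar t\,)_{i\in[n]}$, where $\bar t$ is the mean of the locations. A \emph{$k$-corruption} is a choice of $E_b$ with at most $k$ edges at each vertex, together with unit vectors $v_{ij}$ on those edges. The \emph{tolerance} $k^*=k^*(G,T)$ is the largest integer $k\in[0,n]$ such that ShapeFit is exact for every $k$-corruption, or $-1$ if there is none. Thus the adversary sees both $G$ and $T$. Our aim is to compute $k^*$.

\subsection{Main results}

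In all the results of this subsection, $t_1,\dots,t_n$ are i.i.d.\ $\mathcal N(0,I_d)$ and independent of $G$. We begin with high dimensions.

\begin{theorem}\label{thm:high}
For every $\eps>0$ there are $C,c>0$ with the following property. Let $G\sim G(n,p)$ with $np\ge C\log n$, and suppose that $n\le(e/2)^{d/2}$. Then, with probability at least $1-e^{-cnp}-e^{-cd}$, ShapeFit is exact for every $k$-corruption with $k\le(\frac14-\eps)np$.
\end{theorem}

No estimator can replace $\frac14$ by a larger number (Lemma~\ref{lem:quarter}). The theorem also becomes false if $e/2$ is increased (Corollary~\ref{cor}). The condition on $p$ is optimal up to $C$, since $G$ must be connected. In three dimensions the answer is different.

\begin{theorem}\label{thm:three}
Let $d=3$ and $G\sim G(n,p)$. If $np/\log n\to\infty$, then with probability tending to one
\[
k^*=(1+o(1))\,np\,\sqrt{\frac{\pi}{8\log n}} .
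\]
Moreover, there is an absolute constant $C$ such that, whenever $np\ge C\log n$, we have $k^*\ge np/(4\sqrt{\log n})$ with probability at least $1-n^{-4}$.
\end{theorem}

Both theorems come from a formula in which the graph need not be random.

\begin{definition}
A graph on $[n]$ with adjacency matrix $A$ is a \emph{$(D,\delta)$-expander} if all its degrees lie in $[(1-\delta)D,(1+\delta)D]$ and $\|A-\frac Dn\one\one^{\mathsf T}\|_{\rm op}\le\delta D$.
\end{definition}

Let $m_j$ be the expected norm of a standard Gaussian vector in $\R^j$. For $s>0$, let $\varphi(s)$ be the unique solution $\gamma\in(0,\frac12)$ of
\[
(1-2\gamma)^{3/2}=s\gamma .
\]
The function $\varphi$ is continuous and decreasing, $\varphi(\sqrt2)=\frac14$, and $s\varphi(s)\to1$ as $s\to\infty$. Define
\begin{equation}\label{Gamma}
\rho=\max_i\|t_i\|,\qquad \kappa=\sqrt{1+\sqrt{(1-\rho^{-2/d})_+}},\qquad \Gamma=\min\Big\{\frac14,\ \varphi\Big(\frac{\kappa\rho}{m_{d-1}}\Big)\Big\}.
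\end{equation}

\begin{theorem}\label{thm:main}
For every $\eps>0$ there is $\delta>0$ such that the following holds for all $n,d\ge2$. If $G$ is a $(D,\delta)$-expander on $[n]$ with $\delta D\ge\log n$, then with probability at least $1-e^{-\delta D}$,
\[
(1-\eps)\,\Gamma D\le k^*\le(1+\eps)\,\Gamma D .
\]
\end{theorem}

To first order, therefore, the tolerance depends on the locations only through the farthest one. Inserting the typical value of $\rho$ gives the following.

\begin{corollary}\label{cor}
Let $G\sim G(n,p)$ with $np/\log n\to\infty$, and let $d=d(n)\ge2$. The following hold in probability.
\begin{enumerate}
\item[(i)] If $(\log n)/d\to a<\infty$, then $k^*/(np)\to\min\{\frac14,\varphi(r)\}$, where $r\ge1$ solves $r^2-1-2\log r=2a$. The limit equals $\frac14$ if and only if $a\le\frac12\log(e/2)$.
\item[(ii)] If $d=o(\log n)$, then
\[
\frac{k^*}{np}=\frac{(1+o(1))\,m_{d-1}}{\sqrt{2\big(1+\sqrt{1-(\log n)^{-1/d}}\,\big)\log n}} .
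\]
\end{enumerate}
\end{corollary}

Our proofs use compactness, and they give no explicit dependence of $\delta$, $C$ or $c$ on $\eps$.

\subsection{Intuition}

ShapeFit minimizes the ratio $R/L$. An adversary who controls a fraction $\gamma$ of the edges at each vertex has two ways to beat it.

The first is to split the vertices in half and make one half appear slightly translated. Half of the edges at each vertex cross the cut, and half of those must be corrupted. This works when $\gamma>\frac14$.

The second is to raise the value $\lambda=R(T)/L(T)$ of the true configuration. Suitably chosen long edges carry a fraction $\beta\approx\kappa\gamma$ of the total length, and corrupting them gives $\lambda=\beta/\sqrt{1-2\beta}$. Now push the farthest location outwards. Along its edges, this motion produces rotation and stretching in the ratio $m_{d-1}/\rho$. Corrupting a fraction $\gamma$ of these edges reduces the net cost of the rotation by a factor $1-2\gamma$. So the motion lowers $R/L$ when $(1-2\gamma)m_{d-1}/\rho<\lambda$. Asymptotically either $\kappa\to1$ or $\gamma\to0$, and in both cases this condition becomes $\gamma>\varphi(\kappa\rho/m_{d-1})$.

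Most of the paper shows that no other attack does better.

\subsection{Organization of the paper}

Section~\ref{sec:recovery} proves recovery below the threshold under deterministic conditions. Section~\ref{sec:failure} proves failure above it under the same conditions. Section~\ref{sec:random} verifies the conditions for Gaussian locations and deduces the main results.

\subsection{Notation}

Norms are Euclidean, $\hat x=x/\|x\|$, and $j\sim i$ means $ij\in E$. Put $\ell_{ij}=\|t_i-t_j\|$. For a set $B$ of edges, $\ell(B)=\sum_{ij\in B}\ell_{ij}$, and $\Delta(B)$ is its maximum degree. We use the standard facts $\sqrt d/2\le m_{d-1}\le\sqrt d$ and $m_{d-1}/\sqrt d\to1$ as $d\to\infty$.

As in \cite{HLV}, we split a displacement $z$ along a pair $ij$ into its \emph{stretch} and its \emph{rotation},
\[
\sigma_{ij}(z)=\ip{u_{ij}}{z},\qquad \eta_{ij}(z)=\|P_{u_{ij}^\perp}z\| .
\]
For a unit vector $z$ we have
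\begin{equation}\label{etaline}
\eta_{ij}(z)=\|P_{z^\perp}u_{ij}\|=\dist(t_j,\,t_i+\R z)/\ell_{ij}.
\end{equation}
A \emph{motion} is a tuple $h\in(\R^d)^n$, and we write $\sigma_{ij}(h)$ and $\eta_{ij}(h)$ for the values at $z=h_i-h_j$. A motion is \emph{trivial} if $h_i=at_i+w$ for some $a\in\R$ and $w\in\R^d$. Finally,
\[
\omega_i=1+\frac{\|t_i\|}{\sqrt d},\qquad \|h\|_\omega=\sum_i\frac{\|h_i\|}{\omega_i},\qquad [h]=\min_{h'\text{ trivial}}\|h-h'\|_\omega .
\]

\section{Proof of recovery below the threshold}\label{sec:recovery}

We show that the derivative of $R-\lambda L$ at $T$ is positive along every nontrivial motion. There are three steps.
\begin{itemize}
\item Moving a single location has positive cost (Lemma~\ref{lem:local}). This step produces the function $\varphi$.
\item Moving all locations by bounded amounts has positive cost, up to a small error (Lemmas~\ref{lem:cut} and~\ref{lem:bulk}). This step produces the constant $\frac14$.
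\item On an expander, every motion splits into a bounded motion and motions of single locations, and these parts hardly interact (Section~\ref{sec:decouple}).
\end{itemize}
The separation into a deterministic and a probabilistic part follows \cite{HLV}. The idea of normalizing a perturbation modulo trivial motions, instead of through the constraint in \eqref{shapefit}, appears in \cite{LSZ}.

\subsection{Deterministic recovery theorem}

We state the conditions for sequences of instances, suppressing the index. Asymptotic notation refers to the sequence and is uniform over vertices and unit vectors.

\begin{definition}\label{def:typical}
Consider a sequence of triples $(G,T,D)$ along which $n\to\infty$, and $d\ge2$ is constant or tends to infinity. It is \emph{typical} if the following hold.
\begin{enumerate}
\item $G$ is a $(D,o(1))$-expander, and $D/\log n\to\infty$.
\item The $t_i$ are distinct and nonzero, and $\rho=o(D\sqrt d)$.
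\item For every $i$ and every unit vector $z$, we have $\sum_{j\sim i}(\|t_j\|-\sqrt d)^2=O(D)$ and $\sum_{j\sim i}\ip{t_j}{z}^2=O(D+d)$.
\item For every $i$, we have $\sum_{j\sim i}\dist(t_j,\R t_i)\le(1+o(1))Dm_{d-1}$.
\item If $d$ is constant, then for each open box $Q$ with rational corners, the fraction of neighbors $j$ of $i$ with $t_j\in Q$ tends to the standard Gaussian measure of $Q$, uniformly in $i$.
\item For each fixed $K$, uniformly over integers $k\le D/3$ with $K^{-1}\le k\rho/(D\sqrt d)\le K$,
\[
\max\{\ell(B):B\subseteq E,\ \Delta(B)\le k\}=(\kappa+o(1))\,\frac kD\,\ell(E).
\]
\end{enumerate}
\end{definition}

\begin{theorem}\label{thm:recovery}
Along every typical sequence, $\liminf k^*/(\Gamma D)\ge1$.
\end{theorem}

We first record some consequences of the conditions. Condition 3 gives
\begin{equation}\label{moments}
\sum_{j\sim i}\|t_j\|^2=O(Dd),\qquad\sum_{j\sim i}\omega_j^2=O(D),\qquad\sum_{j\in[n]}(\|t_j\|-\sqrt d)^2=O(n),
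\end{equation}
where the last bound follows by summing over $i$. Since $\|\hat t_j-t_j/\sqrt d\|=\big|\|t_j\|/\sqrt d-1\big|$, it also gives
\begin{equation}\label{orth}
\sum_{j\sim i}\Big(\big(\|t_j\|/\sqrt d-1\big)^2+\ip{\hat t_j}{z}^2\Big)=o(D)\qquad\text{if }d\to\infty\text{ and }\|z\|=1 .
\end{equation}
If $d$ is constant, averaging Condition 5 over $i$ shows that the empirical measure of $T$ converges weakly to $\mathcal N(0,I_d)$, so $\rho\to\infty$. If $d\to\infty$, then $\rho\ge\sqrt d-O(1)$ by \eqref{moments}.

Subsequences of typical sequences are typical, so we may always assume that $\rho/\sqrt d\to r\in[1,\infty]$. There are then two regimes:
\begin{equation}\label{regimes}
\begin{aligned}
r<\infty:&\qquad d\to\infty,\quad\kappa\to1,\quad\Gamma\to\min\{\tfrac14,\varphi(r)\};\\
r=\infty:&\qquad \Gamma=(1+o(1))\,m_{d-1}/(\kappa\rho)\to0 .
\end{aligned}
\end{equation}
In both, $\Gamma$ has order $\sqrt d/\rho$, and $\Gamma D\to\infty$ by Condition 2.

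The neighbors of a vertex cannot concentrate near a line.

\begin{lemma}\label{lem:lines}
Along a typical sequence, let $J$ be a set of $(1-o(1))D$ neighbors of a vertex, and let $\Lambda$ be an affine line. Then $\sum_{j\in J}\dist(t_j,\Lambda)\ge(1-o(1))Dm_{d-1}$.
\end{lemma}

\begin{proof}
Suppose $d\to\infty$, and let $V\supset\Lambda$ be a two-dimensional linear subspace. Then $\dist(t_j,\Lambda)\ge\|t_j\|-\|P_Vt_j\|$. By Condition 3 and Cauchy--Schwarz, the sum is at least
\[
|J|\sqrt d-O(D)-O\big(\sqrt{D(D+d)}\big)=(1-o(1))D\sqrt d .
\]

Suppose $d$ is constant. The empirical measure of $(t_j)_{j\in J}$ converges weakly to the law of $\xi\sim\mathcal N(0,I_d)$. For fixed $K$, the averages of the $1$-Lipschitz functions $\min\{\dist(\cdot,\Lambda),K\}$ therefore converge uniformly in $\Lambda$ \cite[Theorem 11.3.3]{Dudley}. Anderson's inequality \cite{Anderson} says that translating a symmetric convex set cannot increase its standard Gaussian measure. Applied to cylinders, it shows that $\E\min\{\dist(\xi,\Lambda),K\}$ is smallest when $0\in\Lambda$. This smallest value tends to $m_{d-1}$ as $K\to\infty$.
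\end{proof}

\subsection{The first-order condition}

Fix an instance with $L(T)>0$ and put $\lambda=R(T)/L(T)$. The function $\Phi=R-\lambda L$ is convex, positively homogeneous and translation invariant, and $\Phi(T)=0$. Its directional derivative at $T$ has the form
\[
F(h)=\lim_{s\downarrow0}\frac{\Phi(T+sh)}s=\sum_{ij\in E}f_{ij}(h_i-h_j).
\]
Here $f_{ij}$ is the directional derivative of $y\mapsto\|P_{v_{ij}^\perp}y\|-\lambda\ip{v_{ij}}y$ at $t_i-t_j$, so $f_{ji}(z)=f_{ij}(-z)$. The cost of moving location $i$ alone by $z$ is $F_i(z)=\sum_{j\sim i}f_{ij}(z)$.

\begin{lemma}\label{lem:first}
\begin{enumerate}
\item[(i)] Adding a trivial motion to $h$ does not change $F(h)$. If $F(h)>0$ for all nontrivial $h$, then ShapeFit is exact. If $F(h)<0$ for some $h$, it is not.
\item[(ii)] Each $f_{ij}$ is $\sqrt{1+\lambda^2}$-Lipschitz. On good edges, $f_{ij}=\eta_{ij}-\lambda\sigma_{ij}$. On bad edges there are $x_{ij},b_{ij}\ge0$ such that
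\begin{equation}\label{bad}
f_{ij}\ge(x_{ij}-\lambda)\sigma_{ij}-b_{ij}\eta_{ij},\qquad(x_{ij}-\lambda)^2+b_{ij}^2=1+\lambda^2,
\end{equation}
and
\begin{equation}\label{balance}
\sum_{ij\in E_b}x_{ij}\ell_{ij}=\lambda\,\ell(E).
\end{equation}
\item[(iii)] If $\beta=\ell(E_b)/\ell(E)<\frac12$, then $L(T)>0$ holds automatically and $\lambda\le\beta/\sqrt{1-2\beta}$. Equality holds for a suitable choice of the directions on $E_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Invariance follows from $\Phi(T+s(h+aT))=(1+sa)\Phi(T+\frac s{1+sa}h)$ and translation invariance. The only trivial feasible point of \eqref{shapefit} is $(T-\bar t\,)/L(T)$, and its value is $\lambda$. If $Y$ is feasible and nontrivial, then convexity gives $R(Y)-\lambda=\Phi(Y)\ge F(Y-T)$, which proves the second claim. If $F(h)<0$, then $Y=T+sh$ has $L(Y)>0$ and $R(Y)<\lambda L(Y)$ for small $s>0$. Centering and rescaling $Y$ gives a feasible point of value less than $\lambda$.

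(ii) Drop the indices and write $v=u\cos\theta+w\sin\theta$, with $\theta\in[0,\pi]$ and $w$ a unit vector orthogonal to $u$. If $\theta\in\{0,\pi\}$, then $f=\eta-\lambda\sigma\cos\theta$. Otherwise $P_{v^\perp}u$ is a positive multiple of the unit vector $u\sin\theta-w\cos\theta$, and so
\begin{equation}\label{ftheta}
f(z)=(\sin\theta-\lambda\cos\theta)\,\sigma(z)-(\cos\theta+\lambda\sin\theta)\ip wz .
\end{equation}
In all cases the Lipschitz bound holds, and \eqref{bad} holds with $x=\sin\theta+\lambda(1-\cos\theta)$ and $b=|\cos\theta+\lambda\sin\theta|$. Since $R(T)=\sum_E\ell_{ij}\sin\theta_{ij}$ and $L(T)=\sum_E\ell_{ij}\cos\theta_{ij}$, the left side of \eqref{balance} equals $R(T)+\lambda\ell(E)-\lambda L(T)=\lambda\ell(E)$.

(iii) The point $(L(T),R(T))/\ell(E)$ lies in the disc of radius $\beta$ about $(1-\beta,0)$. The upper tangent from the origin to this disc has slope $\beta/\sqrt{1-2\beta}$. The point of tangency is reached by using a suitable common angle $\theta$ on all bad edges.
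\end{proof}

For the rest of Section~\ref{sec:recovery}, fix $\eps\in(0,1)$ and a typical sequence with $\rho/\sqrt d\to r$. Put $k=\lceil(1-\eps)\Gamma D\rceil$ and $\gamma=k/D$, and choose any $k$-corruption of each instance. By Condition 6, \eqref{regimes} and Lemma~\ref{lem:first}(iii), we have $L(T)>0$ eventually, and
\begin{equation}\label{lambda}
\begin{aligned}
r<\infty:&\qquad\gamma\to\gamma_0:=(1-\eps)\min\{\tfrac14,\varphi(r)\},\qquad\lambda\le\gamma_0/\sqrt{1-2\gamma_0}+o(1);\\
r=\infty:&\qquad\max\{\gamma,\lambda\}\le(1-\eps+o(1))\,m_{d-1}/\rho=o(1).
\end{aligned}
\end{equation}
After discarding finitely many instances, we may assume that $\gamma\le\frac14$ and $\lambda\le1/\sqrt8$. Then $x_{ij}\le\lambda+\sqrt{1+\lambda^2}\le\sqrt2$, and every $f_{ij}$ is $2$-Lipschitz. Constants below may depend on $\eps$ and on the sequence.

\subsection{Motions of a single location}

\begin{lemma}\label{lem:local}
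There is $c_1>0$ such that, eventually, $F_i(z)\ge c_1D\|z\|/\omega_i$ for all $i\in[n]$ and $z\in\R^d$.
\end{lemma}

\begin{proof}
We may assume $\|z\|=1$. All stretches and rotations in this proof are evaluated at $z$.

\medskip\noindent\textbf{Case 1.} $r<\infty$.

Define $\psi\in(-\frac\pi2,\frac\pi2)$ by $\sin\psi=\ip z{t_i}/\sqrt{\|t_i\|^2+d}$. Then $|\tan\psi|\le r+o(1)$, so $\cos\psi\ge(1+r^2)^{-1/2}-o(1)$. Apply \eqref{orth} to $z$ and to $\hat t_i$. By Markov's inequality, all but $o(D)$ neighbors $j$ satisfy
\begin{equation}\label{psi}
\sigma_{ij}=\sin\psi+o(1),\qquad\eta_{ij}=\cos\psi+o(1).
\end{equation}
The other neighbors contribute $o(D)$ to $F_i(z)$.

Write $\lambda=\tan\alpha$ with $\alpha\in[0,\frac\pi2)$, so that $\sin\alpha\le\frac13$. Up to $o(1)$, a good edge satisfying \eqref{psi} contributes
\[
\cos\psi-\lambda\sin\psi=\cos(\psi+\alpha)/\cos\alpha .
\]
On a bad edge, \eqref{bad} and $x_{ij}\ge0$ give $(x_{ij}-\lambda,b_{ij})=(\sin\zeta,\cos\zeta)/\cos\alpha$ for some $\zeta\in[-\alpha,\frac\pi2]$. Up to $o(1)$, this edge contributes at least $-\cos(\psi+\zeta)/\cos\alpha$. This quantity is always at least $-1/\cos\alpha$. If $\psi\ge\alpha$, then $0\le\psi-\alpha\le\psi+\zeta\le\pi$, and it is at least $-\cos(\psi-\alpha)/\cos\alpha=-\cos\psi-\lambda\sin\psi$. Both lower bounds are at most the contribution of a good edge, so the worst case is that of $\gamma D$ bad edges.

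If $\psi\ge\alpha$, we obtain
\[
\frac{F_i(z)}D\ge(1-2\gamma)\cos\psi-\lambda\sin\psi-o(1)\ge\Big(1-2\gamma_0-\frac{r\gamma_0}{\sqrt{1-2\gamma_0}}\Big)\cos\psi-o(1).
\]
The bracket is positive because $\gamma_0<\varphi(r)$.

If $\psi<\alpha$, we obtain
\[
\frac{F_i(z)}D\ge\frac{(1-\gamma_0)\cos(\psi+\alpha)-\gamma_0}{\cos\alpha}-o(1).
\]
When $\psi+\alpha\ge0$, we have $\cos(\psi+\alpha)\ge\cos2\alpha\ge\frac79$, and the numerator is at least $\frac13$. When $\psi+\alpha<0$, we have $\cos(\psi+\alpha)\ge\cos\psi$, and the numerator is at least $(1-\gamma_0)(1+r^2)^{-1/2}-\gamma_0-o(1)$. This is bounded away from zero, since $r^2\gamma_0^2<(1-2\gamma_0)^3<1-2\gamma_0$. As $\omega_i\ge1$, the lemma follows in this case.

\medskip\noindent\textbf{Case 2.} $r=\infty$.

Let $J$ and $J_b$ be the sets of neighbors joined to $i$ by good and by bad edges, and put $s=D^{-1}\sum_{j\in J}\eta_{ij}$. By Lemma~\ref{lem:lines}, \eqref{etaline}, \eqref{moments} and Cauchy--Schwarz, using $\eta_{ij}^2\le\eta_{ij}$,
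\[
(1-o(1))\,m_{d-1}\le\frac1D\sum_{j\in J}\eta_{ij}\big(\|t_i\|+\|t_j\|\big)\le s\|t_i\|+O(\sqrt{sd}).
\]
It follows that, for some constant $c>0$,
\begin{equation}\label{sbounds}
s\ge c/\omega_i\qquad\text{and}\qquad s\ge(1-o(1))\,m_{d-1}/\rho .
\end{equation}
For the first bound, note that one of the two terms on the right is at least $\sqrt d/5$. For the second, note that if $s\le m_{d-1}/\rho=o(1)$, then $\sqrt{sd}=o(m_{d-1})$.

Let $e_j=\|u_{ij}-\hat t_i\|\le\min\{2,\,2\|t_j\|/\|t_i\|\}$. By \eqref{moments} and \eqref{sbounds}, $\sum_{j\sim i}e_j^2=O(D/\omega_i^2)=O(Ds^2)$. Hence
\[
\sum_{j\sim i}e_j=O(Ds),\qquad\sum_{j\in J_b}e_j=O(\sqrt\gamma\,Ds)=o(Ds).
\]
Put $\sigma_0=\ip z{\hat t_i}$ and $\eta_0=\|P_{z^\perp}\hat t_i\|$. Then $|\sigma_{ij}-\sigma_0|\le e_j$ and $|\eta_{ij}-\eta_0|\le e_j$. Summing the latter over $J$ gives $\eta_0=O(s)$, and therefore $\sum_{j\in J_b}\eta_{ij}=o(Ds)$. Since $\lambda=o(1)$, Lemma~\ref{lem:first}(ii) now gives
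\[
F_i(z)\ge Ds+\sigma_0\Big(\sum_{j\in J_b}x_{ij}-\lambda\deg(i)\Big)-o(Ds).
\]
Here $x_{ij}\le1+o(1)$. The bracket is thus a difference of two nonnegative numbers, each at most $(1+o(1))D\max\{\gamma,\lambda\}$. By \eqref{lambda} and \eqref{sbounds}, its absolute value is at most $(1-\eps+o(1))Ds$. So $F_i(z)\ge(\eps-o(1))Ds$, and \eqref{sbounds} finishes the proof.
\end{proof}

\subsection{A cut inequality}

By \eqref{bad}, a bad edge can exert a force along its own direction as well as across it. The next lemma will show that in high dimensions, because of the identity \eqref{balance}, this freedom does not lower the constant $\frac14$. The reduction from Euclidean distances to cuts used in its proof is classical \cite{DL}.

\begin{lemma}[Cut inequality]\label{lem:cut}
Let $k>0$, and let $B$ be a graph on $[n]$ with $\Delta(B)\le k$. Let $x_{ij}\in[0,\sqrt2]$ for $ij\in B$, and let $0\le\lambda'\le\frac1{2kn}\sum_Bx_{ij}$. Let $z_1,\dots,z_n$ be points of a Euclidean space, let $y_i$ be the last coordinate of $z_i$, and let $\bar y$ be the mean of the $y_i$. Then
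\begin{equation}\label{cutineq}
\sum_{ij\in B}\Big[\Big(2+\lambda'x_{ij}-\frac{x_{ij}^2}2\Big)\|z_i-z_j\|-x_{ij}(y_i+y_j-2\bar y)\Big]\le\frac{4k}n\sum_{i<j}\|z_i-z_j\| .
\end{equation}
Also, if $G$ is a $(D,\delta)$-expander, then
\begin{equation}\label{mixing}
\sum_{ij\in E}\|z_i-z_j\|\ge(1-2\delta)\frac Dn\sum_{i<j}\|z_i-z_j\| .
\end{equation}
\end{lemma}

\begin{proof}
Let $\xi$ be a standard Gaussian vector with last coordinate $\xi_0$, and put $\tilde y_i=\ip{z_i}\xi\sign\xi_0$. Then $\E\tilde y_i=\sqrt{2/\pi}\,y_i$ and $\E|\tilde y_i-\tilde y_j|=\sqrt{2/\pi}\,\|z_i-z_j\|$. So it suffices to treat real numbers $z_i=y_i$. For large $K$ and $S_\tau=\{i:y_i\le\tau\}$,
\[
y_i=K-\int_{-K}^K\one_{S_\tau}(i)\,d\tau,\qquad|y_i-y_j|=\int_{-K}^K|\one_{S_\tau}(i)-\one_{S_\tau}(j)|\,d\tau .
\]
So it suffices to treat $z_i=y_i=-\one_S(i)$ for a set $S\subseteq[n]$. Then \eqref{mixing} holds because the Laplacian of $G$ is at least $(1-2\delta)D$ on $\one^\perp$.

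For \eqref{cutineq}, put $q=|S|/n$ and $q'=1-q$, and divide both sides by $kn/2$. The right side becomes $8qq'$. Let $\mu kn$ be the number of edges of $B$ that cross the cut, and let $x$ be the mean of $x_{ij}$ over them, with $x=0$ if $\mu=0$. Let $X$ and $X'$ be the sums of $x_{ij}$ over the edges inside $S$ and inside its complement, each divided by $kn/2$. The hypotheses give
\[
\mu\le\min\{q,q'\},\qquad X\le\sqrt2\,(q-\mu),\qquad4\lambda'\le X+X'+2\mu x .
\]
By concavity in $x_{ij}$, the left side is at most
\begin{align*}
&4\mu+2\mu\lambda'x-\mu x^2+2\mu x(q'-q)+2q'X-2qX'\\
&\qquad\le4\mu-\mu(1-\mu)x^2+2\mu x(q'-q)+\Big(2q'+\frac{\mu x}2\Big)X-\Big(2q-\frac{\mu x}2\Big)X' .
\end{align*}
In the last line, the second and fifth terms are nonpositive. The third is at most $4\mu(q'-q)_+$. The fourth is at most $(2\sqrt2+1)q'(q-\mu)\le4q'(q-\mu)$. The total is therefore at most
\[
4\mu+4\mu(q'-q)_++4q'(q-\mu)=4qq'+4\mu\max\{q,q'\}\le8qq'.\qedhere
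\]
\end{proof}

\subsection{Bounded motions}

\begin{lemma}\label{lem:bulk}
There is $c_2>0$ such that, for every fixed $M$, all motions $g$ with $\max_i\|g_i\|\le M$ satisfy
\[
F(g)\ge c_2D\,[g]-o(Dn).
\]
The error term is uniform in $g$ and may depend on $M$. The constant $c_2$ does not depend on $M$.
\end{lemma}

\begin{proof}
All stretches and rotations in this proof are those of $g$.

\medskip\noindent\textbf{Case 1.} $d\to\infty$.

Write $g_i=g_i'+a_i\hat t_i$ with $g_i'\perp t_i$, and put
\[
y_i=a_i/\sqrt2,\qquad z_i=(g_i',y_i)\in\R^{d+1}.
\]
By \eqref{orth}, the following hold on all but $o(Dn)$ edges $ij$: both $\|t_i\|$ and $\|t_j\|$ are $(1+o(1))\sqrt d$, and $\ip{\hat t_i}{\hat t_j}$, $\ip{g_i}{\hat t_j}$ and $\ip{g_j}{\hat t_i}$ are $o(1)$. On these edges, $\ell_{ij}=(1+o(1))\sqrt{2d}$ and $u_{ij}=(\hat t_i-\hat t_j)/\sqrt2+o(1)$. Hence $\sigma_{ij}=y_i+y_j+o(1)$, and
\[
\eta_{ij}^2=\|g_i-g_j\|^2-\sigma_{ij}^2=\|g_i'-g_j'\|^2+a_i^2+a_j^2-\tfrac12(a_i+a_j)^2+o(1)=\|z_i-z_j\|^2+o(1).
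\]
The exceptional edges have total length $o(Dn\sqrt d)$, by \eqref{moments} and Cauchy--Schwarz. So \eqref{balance} gives
\[
\lambda':=\frac2{Dn}\sum_{E_b}x_{ij}=\lambda+o(1).
\]
As all degrees are $(1+o(1))D$, it follows that
\[
\lambda\sum_E\sigma_{ij}=\lambda Dn\bar y+o(Dn)=2\bar y\sum_{E_b}x_{ij}+o(Dn).
\]
Also $b_{ij}=(1+2\lambda x_{ij}-x_{ij}^2)^{1/2}\le1+\lambda'x_{ij}-x_{ij}^2/2+o(1)$. By Lemma~\ref{lem:first}(ii),
\begin{align*}
F(g)&\ge\sum_E(\eta_{ij}-\lambda\sigma_{ij})-\sum_{E_b}\big[(1+b_{ij})\eta_{ij}-x_{ij}\sigma_{ij}\big]\\
&\ge\sum_E\|z_i-z_j\|-\sum_{E_b}\Big[\Big(2+\lambda'x_{ij}-\frac{x_{ij}^2}2\Big)\|z_i-z_j\|-x_{ij}(y_i+y_j-2\bar y)\Big]-o(Dn).
\end{align*}
Lemma~\ref{lem:cut} applies because $4k\le D$. Let $\bar z=(\bar g',\bar a/\sqrt2)$ be the mean of the $z_i$. Since $4k\le(1-\eps+o(1))D$, we get
\[
F(g)\ge\frac{\eps D}n\sum_{i<j}\|z_i-z_j\|-o(Dn)\ge\frac{\eps D}2\sum_i\|z_i-\bar z\|-o(Dn).
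\]
Finally, compare $g$ with the trivial motion $\bar g'+\bar a\,t_i/\sqrt d$. By \eqref{moments},
\[
[g]\le\sum_i\Big(\|g_i'-\bar g'\|+|a_i-\bar a|+M\big|\|t_i\|/\sqrt d-1\big|\Big)\le\sqrt3\sum_i\|z_i-\bar z\|+o(n).
\]
So we may take $c_2=\eps/4$.

\medskip\noindent\textbf{Case 2.} $d$ is constant.

Here $r=\infty$, so $\gamma,\lambda\to0$ and $F(g)=\sum_E\eta_{ij}+o(Dn)$. We first pass to the complete graph by showing that
\begin{equation}\label{transfer}
\sum_E\eta_{ij}\ge\frac Dn\sum_{i<j}\eta_{ij}-o(Dn).
\end{equation}
Fix $\zeta>0$. Choose a continuous function $\chi:\R^d\times\R^d\to[0,1]$, with compact support disjoint from the diagonal, whose mean under two independent standard Gaussians exceeds $1-\zeta$. On the set where $\|w\|,\|w'\|\le M$, the kernel
\[
H\big((t,w),(t',w')\big)=\chi(t,t')\,\|P_{(t-t')^\perp}(w-w')\|
\]
is continuous with compact support. By the Stone--Weierstrass theorem, it is uniformly within $\zeta$ of a finite sum of products $\phi(t,w)\phi'(t',w')$ of bounded functions. For each product, Condition 1 gives
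\[
\sum_{i,j}\Big(A_{ij}-\frac Dn\Big)\phi(t_i,g_i)\phi'(t_j,g_j)=o(Dn),
\]
uniformly in $g$. By weak convergence, $\sum_{i,j}(1-\chi(t_i,t_j))\le(\zeta+o(1))n^2$. As $\eta_{ij}\le2M$, this proves \eqref{transfer} with an additional error $O((1+M)\zeta Dn)$. Since $\zeta$ is arbitrary, \eqref{transfer} follows.

It remains to show that $[g]=O\big(n^{-1}\sum_{i<j}\eta_{ij}\big)$, with a constant depending only on $d$. We use the rigidity of triangles, in the spirit of \cite{HLV}, but only in the complete graph. Fix three disjoint closed balls such that no line meets all three. Eventually each contains a fixed positive fraction of the locations. Choose $t_a,t_b,t_c$, one from each ball. The angles of this triangle are bounded away from $0$ and $\pi$, and every line is at least a fixed positive distance from one of its vertices.

Subtracting a trivial motion changes no rotation. Subtract one to obtain $\tilde g$ with $\tilde g_a=0$ and $\tilde g_b\perp u_{ab}$. Then $\|\tilde g_b\|=\eta_{ab}$. The projections of $\tilde g_c$ onto $u_{ac}^\perp$ and $u_{bc}^\perp$ have norms at most $\eta_{ac}$ and $\eta_{bc}+\eta_{ab}$, so $\|\tilde g_c\|=O(\eta_{ab}+\eta_{bc}+\eta_{ac})$. For any other $i$ with $\tilde g_i\ne0$, apply \eqref{etaline} to the line $t_i+\R\tilde g_i$. It gives $j\in\{a,b,c\}$ with $\|\tilde g_i\|/\omega_i=O(\|P_{u_{ij}^\perp}\tilde g_i\|)=O(\eta_{ij}+\|\tilde g_j\|)$. Thus, with the convention $\eta_{ii}=0$,
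\[
[g]\le\|\tilde g\|_\omega=O\Big(\sum_i(\eta_{ia}+\eta_{ib}+\eta_{ic})+n(\eta_{ab}+\eta_{bc}+\eta_{ac})\Big).
\]
Averaging over the choices of $a,b,c$ gives the required bound.
\end{proof}

\subsection{Proof of Theorem \ref{thm:recovery}}\label{sec:decouple}

\begin{proof}
Let $h$ be a nontrivial motion. By Lemma~\ref{lem:first}(i) and homogeneity, we may assume that $\|h\|_\omega=[h]=n$. Put $s_i=\|h_i\|/\omega_i$, so that $\sum_is_i=n$. For a constant $K$ to be chosen, define
\[
S_0=\{i:\omega_i>K\},\qquad S_1=\{i:s_i>K^4\},\qquad S=S_0\cup S_1 .
\]
Then $|S_1|\le n/K^4$. Let $g_i=h_i$ for $i\notin S$ and $g_i=0$ for $i\in S$, so that $\max_i\|g_i\|\le K^5$.

Each $f_{ij}$ is $2$-Lipschitz and vanishes at $0$. Therefore
\[
f_{ij}(h_i-h_j)\ge f_{ij}(h_i)+f_{ji}(h_j)-4\min\{\|h_i\|,\|h_j\|\}.
\]
Using this on the edges that meet $S$, we get
\begin{equation}\label{split}
F(h)\ge F(g)+\sum_{i\in S}F_i(h_i)-4\sum_{ij\in E,\ \{i,j\}\cap S\ne\emptyset}\min\{\|h_i\|,\|h_j\|\}.
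\end{equation}

We bound the last sum in two parts. Consider first an edge that meets $S_0$, labeled so that $\omega_i\le\omega_j$. Then $\omega_j>K$, and its term is at most $s_i\omega_i\le s_i\omega_j^2/K$. By \eqref{moments}, these edges contribute at most $C_0Dn/K$, where $C_0$ does not depend on $K$.

Every remaining edge meets $S_1$ and has $\omega_i,\omega_j\le K$, so its term is at most $K\sqrt{s_is_j}$. By Condition 1 and Cauchy--Schwarz, these edges contribute at most
\[
K\sum_{i\in S_1}\sum_jA_{ij}\sqrt{s_is_j}\le\frac{KD}n\Big(\sum_{i\in S_1}\sqrt{s_i}\Big)\Big(\sum_j\sqrt{s_j}\Big)+o(Dn)\le\frac{Dn}K+o(Dn).
\]

By the triangle inequality, $[g]+\sum_{i\in S}s_i\ge[h]=n$. Inserting Lemmas~\ref{lem:local} and~\ref{lem:bulk} in \eqref{split} gives
\[
F(h)\ge\Big(\min\{c_1,c_2\}-\frac{4(C_0+1)}K-o(1)\Big)Dn,
\]
uniformly in $h$. The constants $c_1,c_2,C_0$ do not depend on $K$. For a large fixed $K$, the right side is therefore eventually positive, and ShapeFit is exact by Lemma~\ref{lem:first}(i).

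The $k$-corruptions were arbitrary, so $k^*\ge k\ge(1-\eps)\Gamma D$ eventually. This holds for every $\eps$ and along every subsequence on which $\rho/\sqrt d$ has a limit, which proves the theorem.
\end{proof}

\section{Proof of failure above the threshold}\label{sec:failure}

We now carry out the two attacks described in the introduction.

\subsection{Deterministic failure theorem}

\begin{theorem}\label{thm:failure}
Along every typical sequence, $\limsup k^*/(\Gamma D)\le1$.
\end{theorem}

Both attacks use the fact that an arbitrarily small corruption reverses the sign of the rotation cost of an edge.

\begin{lemma}\label{lem:tilt}
Consider an instance with $L(T)>0$, a motion $h$ and a set $H$ of good edges such that $F(h)<2\sum_{ij\in H}\eta_{ij}(h)$. Then the directions on $H$ can be altered so that ShapeFit is not exact.
\end{lemma}

\begin{proof}
For $ij\in H$, choose a unit vector $w_{ij}\perp u_{ij}$ with $\ip{w_{ij}}{h_i-h_j}=\eta_{ij}(h)$, and set $v_{ij}=u_{ij}\cos\theta+w_{ij}\sin\theta$. As $\theta\downarrow0$, the new values of $L(T)$ and $\lambda$ tend to the old ones. By \eqref{ftheta}, the new derivative along $h$ tends to $F(h)-2\sum_H\eta_{ij}(h)<0$. Apply Lemma~\ref{lem:first}(i).
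\end{proof}

\subsection{Corrupting a cut}

The second assertion below is the familiar fact that one cannot decode beyond half the distance between two codewords. We include it to show that Theorem~\ref{thm:high} is optimal among all estimators.

\begin{lemma}\label{lem:quarter}
Let $n\ge3$, let $G$ have maximum degree $\Delta\ge1$, and let $k\ge\Delta/4+\sqrt{2\Delta\log n}+1$. Then $k^*(G,T)<k$ for every $T$. Moreover, fix any estimator, that is, any function of $G$ and the observations. Every measurable set of configurations $T$ that it recovers under all $k$-corruptions has Lebesgue measure zero.
\end{lemma}

\begin{proof}
Choose $S\subseteq[n]$ uniformly at random, and assign each edge crossing the cut to one of two classes $H_1,H_2$, independently and uniformly. The degree of $i$ in either class is binomial with parameters $\deg(i)$ and $\frac14$. By Hoeffding's inequality, it exceeds $k-1$ with probability at most $n^{-4}$. The cut contains an edge with probability at least $\frac12$. So we can fix a choice with a nonempty cut and $\Delta(H_1),\Delta(H_2)\le k-1$.

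Let $h_i=w\one_S(i)$, where $w\ne0$ is parallel to no $u_{ij}$. Without corruption we have $\lambda=0$, and $F(h)=\sum_{H_1\cup H_2}\eta_{ij}(h)$ is a sum of positive terms. Let $H$ be a class carrying at least half of this sum, together with one edge of the other class if there is one. Then $\Delta(H)\le k$, and Lemma~\ref{lem:tilt} gives the first assertion.

For the second, fix any $w\ne0$ and define $h$ in the same way. Let $T$ and $T'=T+sh$, with $s\ne0$, each consist of distinct points. They are not related by translation and scaling: one side of the cut contains two points, which forces the scale to be $1$, and the two sides are translated differently. Their directions agree off the cut. Report the directions of $T'$ on $H_1$ and those of $T$ elsewhere. These data are a $k$-corruption of both configurations, so the estimator fails for one of them. The set in question therefore meets each line parallel to $h$ at most once, and Fubini's theorem applies.
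\end{proof}

\subsection{Proof of Theorem \ref{thm:failure}}

\begin{proof}
Fix $\eps\in(0,\frac14)$ and assume that $\rho/\sqrt d\to r$. Put $k=\lfloor(1+\eps)\Gamma D\rfloor$ and $\gamma=k/D<\frac13$. We show that, eventually, some $k$-corruption defeats ShapeFit. If $r\le\sqrt2$, then $\Gamma\to\frac14$, and this follows from Lemma~\ref{lem:quarter} and Condition 1. So let $r>\sqrt2$.

Choose $i$ with $\|t_i\|=\rho$. By Condition 6, there is $B\subseteq E$ with $\Delta(B)\le k-1$ and $\ell(B)=(\kappa+o(1))\gamma\ell(E)$. Remove from $B$ its edges at $i$. Their total length is at most $2k\rho=o(kn\sqrt d)$, by Condition 2. This is $o(\gamma\ell(E))$, because Lemma~\ref{lem:lines}, applied to a line through each location, gives $\ell(E)=\Omega(Dn\sqrt d)$. Corrupt $B$ as in Lemma~\ref{lem:first}(iii), so that
\[
\lambda=\frac\beta{\sqrt{1-2\beta}},\qquad\beta=(\kappa+o(1))\gamma .
\]
Let $h$ move location $i$ by $z=\hat t_i$ and fix the others. All edges at $i$ are good, so
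\[
F(h)=\sum_{j\sim i}\big(\eta_{ij}(z)-\lambda\sigma_{ij}(z)\big).
\]

\medskip\noindent\textbf{Case 1.} $\sqrt2<r<\infty$.

Here $\kappa\to1$ and $\gamma\to\gamma_1=(1+\eps)\varphi(r)$. The estimate \eqref{psi}, which uses only typicality, holds with $\tan\psi\to r$. Let $H$ be any set of $k$ edges at $i$. Then
\[
F(h)-2\sum_H\eta_{ij}(h)=\Big(1-2\gamma_1-\frac{r\gamma_1}{\sqrt{1-2\gamma_1}}\Big)D\cos\psi+o(D).
\]
This is eventually negative, because $\gamma_1>\varphi(r)$. Since $\Delta(B\cup H)\le k$, Lemma~\ref{lem:tilt} provides the required corruption.

\medskip\noindent\textbf{Case 2.} $r=\infty$.

Here $\lambda=(1+\eps+o(1))m_{d-1}/\rho$. Both $\eta_{ij}(z)$ and $1-\sigma_{ij}(z)$ are at most $\|u_{ij}-\hat t_i\|\le2\|t_j\|/\rho$. By \eqref{moments}, $\sum_{j\sim i}\sigma_{ij}(z)=(1-o(1))D$. Using $\rho\le\ell_{ij}+\|t_j\|$, \eqref{etaline} and Condition 4, we also get
\[
\rho\sum_{j\sim i}\eta_{ij}(z)\le\sum_{j\sim i}\Big(\dist(t_j,\R t_i)+\frac{2\|t_j\|^2}\rho\Big)\le(1+o(1))Dm_{d-1}.
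\]
Hence $F(h)\le-(\eps-o(1))Dm_{d-1}/\rho<0$, and Lemma~\ref{lem:first}(i) applies.
\end{proof}

In Case 2 the failure is a collapse. Since all edges at $i$ are good, $R(h)-\lambda L(h)=F(h)<0$. After centering and rescaling, the configuration in which all locations but one coincide has a smaller objective value than the truth.

\section{Proof of the threshold for Gaussian locations}\label{sec:random}

We use the following standard inequalities \cite{BLM,Vershynin}.
\begin{itemize}
\item A $K$-Lipschitz function of a standard Gaussian vector differs from its mean by more than $Ks$ with probability at most $2e^{-s^2/2}$.
\item A function of $N$ independent variables, which changes by at most $K$ when one variable is changed, differs from its mean by more than $Ks\sqrt N/2$ with probability at most $2e^{-s^2/2}$.
\item An $N\times d$ standard Gaussian matrix has expected operator norm at most $\sqrt N+\sqrt d$.
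\end{itemize}

\subsection{Long subgraphs of bounded degree}

The factor $\kappa$ comes from the following computation on the sphere. Put $\hat\ell_{ij}=\|\hat t_i-\hat t_j\|$ and
\[
W_k=\max\Big\{\sum_{ij\in B}\hat\ell_{ij}:B\subseteq E,\ \Delta(B)\le k\Big\}.
\]

\begin{lemma}\label{lem:long}
Consider a sequence of graphs with all degrees $(1+o(1))D$, and integers $k\to\infty$ with $\gamma=k/D\le\frac13$. Assume that $d\to\infty$, or that $d$ is constant and $\gamma\to0$. If $\gamma^{2/d}\to1-s_0^2$ with $s_0\in[0,1]$, then for Gaussian locations
\[
\E W_k=\big(\sqrt{2+2s_0}+o(1)\big)\,kn/2 .
\]
\end{lemma}

\begin{proof}
Let $q(s)=\P(\ip{\hat t_1}{\hat t_2}\le-s)$, and define $\tau\in(0,1)$ by $q(\tau)=\gamma$. If $d$ is constant, then $\tau\to1=s_0$. The inner product has density $c_d(1-s^2)^{(d-3)/2}$, with $c_d$ of order $\sqrt d$. So if $d\to\infty$, then $q(s)^{2/d}\to1-s^2$ for each $s\in[0,1)$. It follows again that $\tau\to s_0$, and also that $q(s)=o(\gamma)$ for $s_0<s<1$.

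The upper bound is trivial if $s_0=1$. Otherwise, for each $s\in(s_0,1)$,
\[
\E W_k\le\sqrt{2+2s}\;kn/2+2|E|q(s)=\big(\sqrt{2+2s}+o(1)\big)kn/2 .
\]

For the lower bound, let $H$ consist of the edges with $\ip{\hat t_i}{\hat t_j}\le-\tau$. The degree $\deg_H(i)$ is binomial with mean $(1+o(1))k$, so $\E(\deg_H(i)-k)_+=o(k)$. Delete $(\deg_H(i)-k)_+$ edges at each vertex $i$. The remaining graph has maximum degree at most $k$ and, in expectation, $(1-o(1))kn/2$ edges. Each of them has $\hat\ell_{ij}\ge\sqrt{2+2\tau}$.
\end{proof}

\subsection{Gaussian locations are typical}

\begin{lemma}\label{lem:gauss}
Consider a sequence of $(D,\delta)$-expanders with $\delta\to0$ and $\nu:=\delta D\ge\log n$, along which $d\ge2$ is constant or tends to infinity. There are events of probability $1-O(e^{-6\nu})$ such that every sequence of configurations chosen from these events is typical.
\end{lemma}

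\begin{proof}
Condition 1 holds by assumption. Also $D\to\infty$, $n\to\infty$ and $\nu=o(D)=o(n)$. Enumerate the rational open boxes as $Q_1,Q_2,\dots$. Apply the concentration inequalities with $s=4\sqrt\nu$ to the following quantities.
\begin{enumerate}
\item[(a)] Each $\|t_i\|$. It is $1$-Lipschitz, with mean at most $\sqrt d$.
\item[(b)] For each $i$, the quantity $\big(\sum_{j\sim i}(\|t_j\|-\sqrt d)^2\big)^{1/2}$ and the operator norm of the matrix with rows $(t_j)_{j\sim i}$. Both are $1$-Lipschitz. The first has mean at most $\sqrt{2\deg(i)}$, since $\E(\|t_j\|-\sqrt d)^2\le\E(\|t_j\|^2-d)^2/d=2$.
\item[(c)] For each $i$, the sum $\sum_{j\sim i}\dist(t_j,\R t_i)$. Given $t_i$, it is $\sqrt{\deg(i)}$-Lipschitz, with mean $\deg(i)m_{d-1}$.
\item[(d)] If $d$ is constant, the number of neighbors of $i$ located in $Q_l$, for all $i,l\le n$. Each location changes it by at most $1$.
\item[(e)] The sums $\sum_i\|t_i\|$ and $\ell(E)$. Their Lipschitz constants are at most $\sqrt n$ and $2D\sqrt n$, and their means are $nm_d$ and $\sqrt2\,|E|m_d$.
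\item[(f)] Each $W_k$ with $1\le k\le n$. Each location changes it by at most $2k$.
\end{enumerate}
There are $O(n^2)$ estimates, each failing with probability at most $2e^{-8\nu}$. With probability $1-O(e^{-6\nu})$ all of them hold, and the locations are distinct and nonzero. Choose configurations in these events. Then (a)--(d) give Conditions 2--5, while (e) and (f) give
\begin{equation}\label{sums}
\sum_i\|t_i\|=(1+o(1))nm_d,\qquad\ell(E)=(1+o(1))\frac{Dnm_d}{\sqrt2},\qquad W_k=\E W_k+o(kn),
\end{equation}
the last uniformly in $k$.

It remains to verify Condition 6. Take any sequence of integers $k$ in its range, and put $\gamma=k/D$. Then $k\to\infty$ by Condition 2. Passing to a subsequence, assume that $\gamma^{2/d}\to1-s_0^2$ with $s_0\in[0,1]$. If $d\to\infty$, then $(\gamma\rho)^{2/d}\to1$, because $\gamma\rho$ has order $\sqrt d$. If $d$ is constant, then $\rho\to\infty$ by Condition 5, so $\gamma\to0$ and $s_0=1$. In both cases $\kappa\to\sqrt{1+s_0}$. Lemma~\ref{lem:long} and \eqref{sums} give
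\[
W_k=(\kappa+o(1))\,kn/\sqrt2 .
\]
By \eqref{sums}, we must show that the maximum of $\ell(B)$ over $\Delta(B)\le k$ is $(\kappa+o(1))knm_d/\sqrt2$.

Suppose $d\to\infty$. We have $|\ell_{ij}-\sqrt d\,\hat\ell_{ij}|\le\big|\|t_i\|-\sqrt d\big|+\big|\|t_j\|-\sqrt d\big|$. By \eqref{moments}, which uses only Conditions 1 and 3, these errors sum to $O(kn)$ over any such $B$. So the maximum is $\sqrt d\,W_k+O(kn)$, as required.

Suppose $d$ is constant, so that $\kappa\to\sqrt2$ and $W_k=(1+o(1))kn$. The upper bound is $\ell(B)\le k\sum_i\|t_i\|=(1+o(1))knm_d$. For the lower bound, let $B$ attain $W_k$ and put $k_i=\frac12\sum_{j:ij\in B}\hat\ell_{ij}\in[0,k]$. Then $\sum_i(k-k_i)=kn-W_k=o(kn)$. The identity
\[
\ell_{ij}^2=\tfrac14\hat\ell_{ij}^2\big(\|t_i\|+\|t_j\|\big)^2+\big(1-\tfrac14\hat\ell_{ij}^2\big)\big(\|t_i\|-\|t_j\|\big)^2
\]
shows that $\ell(B)\ge\sum_ik_i\|t_i\|$. By \eqref{moments} and Cauchy--Schwarz, $\sum_i(k-k_i)\|t_i\|=o(kn)$. Hence $\ell(B)\ge(1-o(1))knm_d$.
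\end{proof}

\subsection{Random graphs are expanders}

\begin{lemma}\label{lem:er}
For each $\delta\in(0,1)$ there are $C,c>0$ such that, if $np\ge C\log n$, then $G(n,p)$ is an $(np,\delta)$-expander with probability at least $1-e^{-cnp}$.
\end{lemma}

\begin{proof}
The matrix $A-\E A$ is a sum of independent centered symmetric matrices, one for each pair of vertices. Each has norm at most $1$, and the sum of their expected squares has norm at most $np$. The matrix Bernstein inequality \cite{Tropp} gives
\[
\P\big(\|A-\E A\|_{\rm op}\ge s\big)\le2n\exp\Big(-\frac{s^2/2}{np+s/3}\Big).
\]
By the scalar Bernstein inequality, the same expression bounds the probability that some degree differs from $(n-1)p$ by $s$ or more. Take $s=\delta np/2$, and note that $\|\E A-p\one\one^{\mathsf T}\|_{\rm op}=p\le s$ when $C$ is large.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
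Suppose the theorem fails for some $\eps$. Then there is a sequence of counterexamples with $\delta\to0$, and we may assume that $d$ is constant or tends to infinity. In each counterexample, the event $|k^*-\Gamma D|>\eps\Gamma D$ has probability greater than $e^{-\nu}$, where $\nu=\delta D\ge\log n\to\infty$. So it eventually intersects the event of Lemma~\ref{lem:gauss}. Choosing configurations in the intersections, we obtain a typical sequence with $|k^*/(\Gamma D)-1|>\eps$. This contradicts Theorems~\ref{thm:recovery} and~\ref{thm:failure}.
\end{proof}

\subsection{Proofs of Theorems \ref{thm:high} and \ref{thm:three} and Corollary \ref{cor}}

By Theorem~\ref{thm:main} and Lemma~\ref{lem:er}, for each $\eps>0$ there are $C,c>0$ such that, for $G\sim G(n,p)$ with $np\ge C\log n$,
\begin{equation}\label{ER}
\P\big(|k^*-\Gamma np|\le\eps\Gamma np\big)\ge1-e^{-cnp}.
\end{equation}
Increasing $C$ forces $n$ to be large. For given $d$, the quantity $\Gamma$ is a nonincreasing function of $\rho$. It remains to estimate $\rho$.

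\begin{proof}[Proof of Theorem \ref{thm:high}]
Assume $\eps<\frac14$. Since $\varphi(\sqrt2)=\frac14$, we can choose $s>0$ with $(1-\eps)\varphi(\sqrt{2+2s})\ge\frac14-\eps$. The Chernoff bound for a chi-squared variable and the assumption $n\le(e/2)^{d/2}$ give
\[
\P\big(\rho^2>(2+s)d\big)\le n\big((2+s)e^{-1-s}\big)^{d/2}\le\big((1+s/2)e^{-s}\big)^{d/2}\le e^{-sd/4}.
\]
If $C$ is large, then $n$, and hence $d$, is so large that $\rho^2\le(2+s)d$ implies $\kappa\rho/m_{d-1}\le\sqrt{2+2s}$. In that case $(1-\eps)\Gamma\ge\frac14-\eps$. Now apply \eqref{ER}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
By \eqref{ER}, $k^*/(\Gamma np)\to1$ in probability.

In (i) we have $d\to\infty$ and $\|t_1\|^2/d\to1$ in probability. Cram\'er's theorem gives $\P(\|t_1\|^2\ge sd)=\exp\big(-\frac d2(s-1-\log s+o(1))\big)$ for each $s>1$. By independence, $\rho/\sqrt d\to r$ in probability, and so $\Gamma\to\min\{\frac14,\varphi(r)\}$. This equals $\frac14$ exactly when $r^2\le2$, that is, when $2a\le1-\log2$.

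In (ii) we have $\rho=(1+o(1))\sqrt{2\log n}$ in probability. The upper bound follows from Gaussian concentration, and the lower bound from the first coordinates alone. Hence $\rho^{-2/d}=(\log n)^{-1/d}+o(1)$: for bounded $d$ both terms tend to $0$, and for $d\to\infty$ their ratio tends to $1$. The claim follows from $\Gamma=(1+o(1))m_{d-1}/(\kappa\rho)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:three}]
The first claim is Corollary~\ref{cor}(ii) with $m_2=\sqrt{\pi/2}$. For the second, we have $\P(\rho^2>11\log n)=O(n^{-9/2}\sqrt{\log n})$. Outside this event, $\Gamma\ge(1-o(1))\sqrt{\pi/(44\log n)}$. Since $0.95\sqrt{\pi/44}>\frac14$, the claim follows from \eqref{ER} with $\eps=0.05$ and $C$ large.
\end{proof}

\end{document}
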